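\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bw}{\mathrm{bw}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}

\title{Classification of Tractable Architectures for $p$-adic Linear Regression and $p$-adic Smooth Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
T.\ Mihara proved the NP-hardness of $p$-adic linear regression and of $p$-adic smooth neural network by reductions which design the model together with the data. We determine which models can be trained efficiently on all data. Assuming $\FPT \neq \Wone$, we prove that a recursively enumerable class of architectures can be trained exactly in polynomial time if and only if the minimal linear dependences among its feature vectors have bounded length. If in addition the associated matroids are representable over a common finite field, a fully polynomial time approximation scheme exists if and only if the branch-width is bounded. We deduce that van der Put neural network can be trained in polynomial time, and classify its two-input analogues by an explicit invariant.
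\end{abstract}

\tableofcontents

\section{Introduction}
\label{Introduction}

We fix a prime number $p$. The balls of $\Qp$ form a tree, and this has motivated models with $p$-adic parameters for hierarchical data, such as {\it van der Put neural network} by G.\ L.\ R.\ N'guessan in \cite{Ngu25}. A standard loss for such a model is the sum of the $p$-adic absolute values of the residuals. Descent methods for it were developed by P.\ Lezeau, Y.\ Fam, A.\ Monod, and Y.\ Ren in \cite{LFMR26}, and by J.\ Salazar, D.\ Kanevsky, M.\ Harvey, P.\ Getreuer, and L.\ Dixon in \cite{SKHGD26}.

The complexity of global minimisation has been studied mainly for linear models. A.\ F.\ T.\ Martins minimised the largest residual in polynomial time in \cite{Mar25}. For the sum of the residuals, G.\ D.\ Baker, S.\ McCallum, and D.\ Pattinson showed in \cite{BMP25} that an optimal hyperplane passes through many samples, which gives a polynomial time algorithm when the number of parameters is fixed. G.\ D.\ Baker proved NP-hardness for $p = 2$ in \cite{Bak26}. T.\ Mihara extended Baker's forcing method to every $p$ in \cite{Mih26}, and applied it also to {\it $p$-adic smooth neural network}, whose neurons are characteristic functions of arbitrary clopen sets.

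The clopen sets in Mihara's reduction are built from the input graph. The result therefore does not decide the complexity of a prescribed family of networks, and in particular not that of van der Put neural network, which motivated it. Since one chooses a model before seeing the data, we ask which models can be trained efficiently on all data.

In this paper, we answer the question for exact training of models which are linear in the parameters and have finitely many feature vectors, all of them rational. Every smooth neural network is of this kind. We call the set $A$ of the feature vectors the {\it architecture}, and denote by $\gamma(A)$ the largest size of a minimal linearly dependent subset of $A$. The data are arbitrary, and several samples may share a feature vector. Let $\cA$ be a recursively enumerable set of architectures, and assume $\FPT \neq \Wone$. We prove the following:
\begin{itemize}
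\item[(1)] Exact training on $\cA$ is possible in polynomial time if and only if $\gamma$ is bounded on $\cA$ (Theorem \ref{exact}). The number of parameters may be unbounded.
\item[(2)] Bounded branch-width gives a fully polynomial time approximation scheme. The converse holds if the matroids of the members of $\cA$ are representable over a common finite field (Theorem \ref{approximate}).
\item[(3)] Van der Put neural network can be trained exactly in polynomial time. A recursively enumerable class of its two-input analogues either has the same property or has no fully polynomial time approximation scheme, according as an explicit invariant is bounded or not (Theorems \ref{one input} and \ref{two inputs}).
\end{itemize}
The algorithms need neither the complexity assumption nor the enumerability. Under the exponential time hypothesis, we also show that the best exponent for each individual $A$ with $\gamma(A)$ large lies between constant multiples of $\gamma(A)$ and $\gamma(A)^3$. We do not know its exact order, nor whether the representability in (2) can be dropped.

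The form of (1) follows M.\ Grohe's classification of constraint satisfaction problems in \cite{Gro07}. Its algorithm rests on a lemma of P.\ Seymour (cf.\ \cite{DOO95}), which also underlies the theory of contraction-depth (cf.\ \cite{DKO20}). Depth parameters of matroids were applied to integer programming in \cite{CCKKP22}, and branch-width in \cite{CG07}. Our lower bounds use the standard splitting of subset sum (cf.\ \cite{PW10}) and D.\ Marx's grid tiling technique (cf.\ \cite{CFK15}). They are connected to the $p$-adic loss by an extension of the forcing method. In \cite{Mih26}, a parameter is forced into a set of residues modulo $p$. Here we impose arbitrary finite lists of integers, using only the feature vectors which the architecture already has.

The paper is organised as follows. In \S \ref{Convention}, we fix terminology. In \S \ref{Architecture}, we formulate the training problem. In \S \ref{Forcing Method}, we extend the forcing method. In \S \ref{Exact Optimisation}, \S \ref{Approximate Optimisation}, and \S \ref{van der Put}, we prove (1), (2), and (3) respectively.

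\section{Convention}
\label{Convention}

We write $\N_{<n} = \{0,\ldots,n-1\}$. The symbol $|\cdot|$ always means the $p$-adic absolute value with $|p| = p^{-1}$, and $|\cdot|_{\infty}$ means the Euclidean one. Implied constants may depend on $p$. Complexity is measured in bit operations, with rational numbers written in binary.

The assumption $\FPT \neq \Wone$ means that there is no computable $f$ such that the existence of a $k$-clique in an $n$-vertex graph can be decided in time $f(k) n^{O(1)}$. We use the exponential time hypothesis (ETH) only through the following consequence of the sparsification lemma \cite{IPZ01} and the usual reduction from 3SAT: for some $\eta > 0$, subset sum with $n$ integers of $O(n)$ bits cannot be solved in time $O(2^{\eta n})$.

We follow \cite{Oxl11} for matroids, all of which come from finite families of rational vectors. We write $\langle S \rangle$ for the span of $S$ and $\rk(S)$ for its dimension. A {\it circuit} is a minimal dependent subfamily. To {\it contract} $Z$ is to remove $Z$ and regard the remaining vectors modulo $\langle Z \rangle$. A {\it minor} is a subfamily of a contraction. The {\it components} are the parts of the finest partition whose spans form a direct sum, and they are computable in polynomial time. For a graph $G$, we write $M(G)$ for the matroid of the signed incidence vectors of its edges.

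\section{Architecture}
\label{Architecture}

\begin{dfn}
An {\it architecture} is a finite subset $A \subset \Q^D$ with $D \in \N$. A {\it data set} on $A$ is a non-empty sequence $(\vec{x}_i,y_i)_{i=0}^{N-1}$ in $A \times \Q$. Its {\it loss} is
\[
\ell(\vec{c}) = \sum_{i=0}^{N-1} |y_i - \vec{c} \cdot \vec{x}_i| \qquad (\vec{c} \in \Qp^D).
\]
To {\it train} is to compute a $\vec{c} \in \Q^D$ minimising $\ell$ over $\Qp^D$. We denote by $L$ the bit length of the data set.
\end{dfn}

Our algorithms read only the data set, while our lower bounds hold even if $A$ is given as well.

\begin{exm}[$p$-adic smooth neural network]
Let $B(0),\ldots,B(D-1)$ be clopen subsets of $\Zp^d$, called {\it supports}. The smooth neural network of \cite{Mih26} predicts $\sum_j c_j 1_{B(j)}(x)$ at $x \in \Zp^d$. Its architecture is
\[
\{ (1_{B(j)}(x))_{j=0}^{D-1} \mid x \in \Zp^d \}.
\]
Each of these vectors is attained at an integer point, which can be found from the supports. Thus our results apply to the network with integer inputs and rational labels.
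\end{exm}

We attach two invariants to an architecture $A$. The {\it circumference} $\gamma(A)$ is the largest size of a circuit, and is $0$ if there is no circuit. A {\it branch decomposition} is a tree of maximum degree at most $3$ whose leaves are the elements of $A$. Each edge splits $A$ into two parts $S$ and $A \setminus S$, and has {\it order}
\[
\rk(S) + \rk(A \setminus S) - \rk(A).
\]
The {\it branch-width} $\bw(A)$ is the minimum over the decompositions of the largest order of an edge, and is $0$ if $\# A \leq 1$. Neither invariant increases on passing to a subset.

The following form of the interpolation property in \cite{BMP25} shows that training is well-defined.

\begin{prp}
\label{vertex}
Every data set has a minimiser $\vec{c} \in \Q^D$ such that the $\vec{x}_i$ with $\vec{c} \cdot \vec{x}_i = y_i$ span $\langle \vec{x}_0,\ldots,\vec{x}_{N-1} \rangle$.
\end{prp}

\begin{proof}
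Suppose that $\vec{c} \in \Qp^D$ does not have the spanning property. Take a $\vec{d}$ orthogonal to the exactly fitted inputs but not to all inputs. For each $i$ with $\vec{d} \cdot \vec{x}_i \neq 0$, put $t_i = (y_i - \vec{c} \cdot \vec{x}_i)/(\vec{d} \cdot \vec{x}_i)$, and let $t$ be one of them with the least absolute value. Since $|t_i - t| \leq |t_i|$, replacing $\vec{c}$ by $\vec{c} + t \vec{d}$ increases the absolute value of no residual, and raises the rank of the exactly fitted inputs. Repeating this, we reach the spanning property without increasing the loss.

Vectors with the spanning property give only finitely many sequences of predictions. Each such sequence is determined by a rational linear system, and hence is given by a rational vector.
\end{proof}

\section{Forcing Method}
\label{Forcing Method}

For a general finite $R \subset \Z$, the function $\Phi_R(u) = \sum_{b \in R} |u - b|$ is not constant on $R$, and so cannot serve as a penalty for leaving $R$. Complete residue systems do not have this defect.

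\begin{lmm}
\label{residue}
Let $q$ be a power of $p$, and $R \subset \Z$ a complete residue system modulo $q$. Put $\kappa_q = \sum_{j=1}^{q-1} |j|$. Then every $u \in \Qp$ satisfies
\[
\Phi_R(u) \geq \kappa_q + \min_{b \in R} |u - b|,
\]
with equality if $u \in \Zp$.
\end{lmm}

\begin{proof}
If $u \in \Zp$, then $u - b$ runs through all residues modulo $q$. The non-zero residues contribute $\kappa_q$, and the remaining term is the least one. If $u \notin \Zp$, then each of the $q$ terms equals $|u| > 1$, while $\kappa_q \leq q - 1$.
\end{proof}

A {\it list system} $(H,\vec{S})$ consists of a matrix $H$ with entries in $\{0,1,-1\}$ and $m \geq 1$ columns, and non-empty finite sets $S_0,\ldots,S_{m-1} \subset \Z$. It is {\it feasible} if $H \vec{s} = 0$ for some $\vec{s} \in \prod_e S_e$. Put
\[
U_H = \{ \vec{u} \in \Qp^{2m} \mid H (u_{2e} + u_{2e+1})_{e=0}^{m-1} = 0 \}.
\]
A {\it realisation} of $H$ in an architecture $A$ consists of $\vec{a}_0,\ldots,\vec{a}_{2m-1} \in A$, non-zero $\lambda_0,\ldots,\lambda_{2m-1} \in \Q$, and a linearly independent $Z \subset A$ such that
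\[
\{ (\lambda_i \vec{c} \cdot \vec{a}_i)_{i=0}^{2m-1} \mid \vec{c} \in \Qp^D, \ \vec{c} \cdot \vec{z} = 0 \ (\vec{z} \in Z) \} = U_H.
\]

Suppose that a list system and a realisation are given. Let $q$ be the least power of $p$ with $q \geq \max_e \# S_e$, and enumerate $S_e$ as $s_{e,0},\ldots,s_{e,q-1}$, allowing repetition. We encode $S_e$ by the two complete residue systems
\[
R_{2e} = \{ j + m q s_{e,j} \mid j \in \N_{<q} \}, \qquad R_{2e+1} = \{ -j \mid j \in \N_{<q} \}.
\]
The first stores an index in the low digits, and the second cancels the index. For an integer $W \geq 1$, the {\it list forcing of weight $W$} is the data set consisting of $(\vec{a}_i, b/\lambda_i)$ for all $i \in \N_{<2m}$ and $b \in R_i$, together with $W$ copies of $(\vec{z},0)$ for each $\vec{z} \in Z$. Put
\[
T = \kappa_q \sum_i |\lambda_i|^{-1}, \qquad \beta = 1 + \sum_i \max_{b \in R_i} |b|_{\infty}, \qquad g = \beta^{-1} \min_i |\lambda_i|^{-1}.
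\]

\begin{thm}
\label{forcing}
The loss $\ell$ of the list forcing of weight $W$ satisfies the following:
\begin{itemize}
\item[(1)] We have $\min \ell \geq T$, with equality if and only if $(H,\vec{S})$ is feasible.
\item[(2)] There is an integer $W_0 \geq 1$, computable from the realisation alone, such that $\min \ell \geq T + g$ whenever $W \geq q W_0$ and $(H,\vec{S})$ is not feasible.
\end{itemize}
\end{thm}

\begin{proof}
We first show that feasibility is equivalent to $U_H \cap \prod_i R_i \neq \emptyset$. For $\vec{b} \in \prod_i R_i$, we have
\[
b_{2e} + b_{2e+1} = (j_e - j'_e) + m q s_{e,j_e}
\]
with $j_e, j'_e \in \N_{<q}$. A solution of the list system gives an element of $U_H$ by taking $j'_e = j_e$. Conversely, let $\vec{b} \in U_H$. Each entry of $H (j_e - j'_e)_e$ is a multiple of $mq$ of Euclidean absolute value less than $mq$, and hence vanishes. Therefore $H (s_{e,j_e})_e = 0$.

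Writing $u_i = \lambda_i \vec{c} \cdot \vec{a}_i$, we have
\[
\ell(\vec{c}) = \ell_0(\vec{c}) + W \sum_{\vec{z} \in Z} |\vec{c} \cdot \vec{z}|, \qquad \ell_0(\vec{c}) = \sum_i |\lambda_i|^{-1} \Phi_{R_i}(u_i).
\]
By Lemma \ref{residue}, this is at least $T$, with equality exactly when $\vec{c}$ is orthogonal to $Z$ and $\vec{u} \in \prod_i R_i$. This proves (1).

For each $\vec{z} \in Z$, take a rational $\vec{d}_{\vec{z}}$ whose inner product is $1$ with $\vec{z}$ and $0$ with the other elements of $Z$. Take $W_0 \geq 1$ with $W_0 \geq \sum_i |\vec{d}_{\vec{z}} \cdot \vec{a}_i|$ for all $\vec{z} \in Z$. For any $\vec{c}$, the vector $\vec{c}\,' = \vec{c} - \sum_{\vec{z}} (\vec{c} \cdot \vec{z}) \vec{d}_{\vec{z}}$ is orthogonal to $Z$. If $W \geq q W_0$, the triangle inequality gives
\[
\ell(\vec{c}\,') = \ell_0(\vec{c}\,') \leq \ell_0(\vec{c}) + q W_0 \sum_{\vec{z} \in Z} |\vec{c} \cdot \vec{z}| \leq \ell(\vec{c}).
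\]
For (2), we may thus assume that $\vec{c}$ is orthogonal to $Z$, so that $\vec{u} \in U_H$. Let $b_i \in R_i$ be nearest to $u_i$. By infeasibility, some defining equation of $U_H$ takes a non-zero integer value $n$ at $\vec{b}$. We have $|n|_{\infty} < \beta$, and hence $|n| > \beta^{-1}$. Since $n$ is a signed sum of some of the $b_i - u_i$, we have $|u_i - b_i| > \beta^{-1}$ for some $i$. Lemma \ref{residue} now gives $\ell(\vec{c}) \geq T + g$.
\end{proof}

We record the realisation and the list system which we shall use.

\begin{exm}[circuit]
\label{circuit}
Let $\{\vec{a}_0,\ldots,\vec{a}_{r-1}\}$ be a circuit with $r \geq 2m$, and $\sum_i \lambda_i \vec{a}_i = 0$ a non-trivial relation. All $\lambda_i$ are non-zero, and the relation is unique up to a scalar. Hence $\vec{c} \mapsto (\lambda_i \vec{c} \cdot \vec{a}_i)_{i=0}^{r-1}$ maps onto the hyperplane of vectors with sum $0$. With $Z = \{\vec{a}_{2m},\ldots,\vec{a}_{r-1}\}$, we obtain a realisation of the single row $H = (1,\ldots,1)$ of length $m$.
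\end{exm}

\begin{exm}[clique]
\label{clique}
Let $k \geq 2$. Let $G_k$ be the planar graph on $\N_{<k+1}^2$ with all horizontal edges $(i,j) \to (i+1,j)$, vertical edges $(i,j) \to (i,j+1)$, and diagonal edges $(i,j) \to (i+1,j+1)$. Let $H_k$ have one column for each edge, and one row for each of the $2k^2$ triangles, saying that the diagonal is the sum of the other two sides.

Given a simple graph $\Gamma$ on $\N_{<n}$ with at least one edge, we assign the list $\N_{<n}$ to each horizontal edge and $n \N_{<n}$ to each vertical edge. To the diagonal starting at $(i,j)$, we assign the list of all $a + nb$ with $a,b \in \N_{<n}$ equal if $i = j$, and adjacent in $\Gamma$ if $i \neq j$. By the uniqueness of digits in base $n$, opposite sides of each square have the same value in any solution. A solution thus amounts to vertices $a_i$ and $b_j$ $(i,j \in \N_{<k})$ such that $a_i = b_i$, and $a_i$ is adjacent to $b_j$ for $i \neq j$. Therefore the list system is feasible if and only if $\Gamma$ has a $k$-clique.
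\end{exm}

\section{Exact Optimisation}
\label{Exact Optimisation}

The main result of the paper is the following:

\begin{thm}[classification for exact training]
\label{exact}
Assume $\FPT \neq \Wone$. For any recursively enumerable set $\cA$ of architectures, the following are equivalent:
\begin{itemize}
\item[(1)] The circumference $\gamma$ is bounded on $\cA$.
\item[(2)] Data sets on members of $\cA$ can be trained in time $L^{O(1)}$.
\item[(3)] For some computable $f$, data sets on $A \in \cA$ can be trained in time $f(A) L^{O(1)}$, with an exponent independent of $A$.
\end{itemize}
\end{thm}

The proof requires an algorithm, which is based on the following known result:

\begin{lmm}[Seymour, cf.\ \cite{DOO95} and \cite{DKO20}]
\label{Seymour}
If $C$ is a circuit of the largest size in a connected matroid, then every circuit of the contraction by $C$ has fewer than $\# C$ elements.
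\end{lmm}

\begin{prp}
\label{algorithm}
Given an integer $k \geq \max \{1,\gamma(A)\}$, a data set on $A$ with $N$ samples can be trained in time $(N+1)^{O(k^3)} L^{O(1)}$.
\end{prp}

\begin{proof}
Let $X \subset A$ be the set of the inputs. For $\vec{a} \in X$, put $\phi_{\vec{a}}(t) = \sum_{i \colon \vec{x}_i = \vec{a}} |y_i - t|$. We call a map from a subset of $X$ to $\Q$ {\it consistent} if it extends to a linear functional. By Proposition \ref{vertex}, it suffices to minimise $\sum_{\vec{a} \in X} \phi_{\vec{a}}(u(\vec{a}))$ over the consistent maps $u \colon X \to \Q$.

We first restrict the values of $u$. Let $\vec{a} \in X$. For each set $I$ of at most $k$ samples whose inputs are linearly independent and have $\vec{a}$ in their span, write $\vec{a} = \sum_{i \in I} \mu_i \vec{x}_i$ and form $\sum_{i \in I} \mu_i y_i$. Let $V(\vec{a})$ be the set of the resulting numbers. It has at most $(N+1)^k$ elements, each of bit length $L^{O(1)}$ by Cramer's rule.

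The minimiser $\vec{c}$ in Proposition \ref{vertex} exactly fits a set of samples whose inputs form a basis of $\langle X \rangle$. Each $\vec{a} \in X$ either belongs to this basis or forms a circuit with the basis vectors occurring in its expansion. In both cases at most $k$ basis vectors occur, and hence $\vec{c} \cdot \vec{a} \in V(\vec{a})$. We may therefore require $u(\vec{a}) \in V(\vec{a})$ for all $\vec{a} \in X$.

Let $S$ and $K$ be disjoint subsets of $X$, and $u$ a consistent map on $S$. We denote by $P(S,u,K)$ the problem of minimising $\sum_{\vec{a} \in K} \phi_{\vec{a}}(u'(\vec{a}))$ over the consistent extensions $u'$ of $u$ to $S \cup K$ with $u'(\vec{a}) \in V(\vec{a})$ for all $\vec{a} \in K$. Its value is $\infty$ if there is no such extension. We need to solve $P(\emptyset,\emptyset,X)$, and the case $K = \emptyset$ is trivial.

To solve $P(S,u,K)$, regard $K$ as a family of vectors modulo $\langle S \rangle$, and split it into components. Their spans form a direct sum modulo $\langle S \rangle$. Hence an extension is consistent if and only if it is consistent on $S \cup K'$ for every component $K'$, and we can treat the components separately.

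For a component $K'$, put $C = K'$ if $\# K' = 1$, and let $C$ be a largest circuit of $K'$ modulo $\langle S \rangle$ otherwise. A circuit of a minor of $X$ is contained in a circuit of $X$. Thus $\# C \leq k$, and we can find $C$ by testing the subsets of size at most $k$. We enumerate the at most $(N+1)^{k^2}$ consistent extensions $u'$ of $u$ to $S \cup C$ with values in the sets $V(\vec{a})$. For each of them, we solve $P(S \cup C, u', K' \setminus C)$ recursively and add the loss on $C$. The best outcome is an optimal extension to $K'$.

By Lemma \ref{Seymour}, each recursive call has either an empty third argument or a strictly smaller circumference. If the circumference is at most $1$, all components are singletons. The depth of the recursion is therefore at most $k$. Each call makes at most $N (N+1)^{k^2}$ further calls, which gives the asserted time. We recover $\vec{c}$ from the resulting consistent map by solving a linear system.
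\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Proposition \ref{algorithm} shows that (1) implies (2), and (2) trivially implies (3). Suppose that (3) holds and (1) fails. Given a graph $\Gamma$ on $\N_{<n}$ and $k$, form the list system $(H_k,\vec{S})$ in Example \ref{clique}. The number $m$ of its columns depends only on $k$.

We merge its equations into one. For $\vec{s} \in \prod_e S_e$, every entry of $H_k \vec{s}$ has Euclidean absolute value less than $3n^2$. Hence $H_k \vec{s} = 0$ is equivalent to
\[
\sum_e \mu_e s_e = 0, \qquad \text{where } \mu_e = \sum_{h=0}^{2k^2-1} (3n^2)^h (H_k)_{h,e}.
\]
Thus $\Gamma$ has a $k$-clique if and only if the list system with the single row $(1,\ldots,1)$ and the lists $\mu_e S_e$ is feasible.

Enumerate $\cA$ until an $A$ with $\gamma(A) \geq 2m$ appears, and take the realisation in Example \ref{circuit}. The time for this step is a computable function of $k$. The list forcing of weight $1$ has at most $2mpn^2 + \# A$ samples, and the bit length of each is at most a computable function of $k$ times $\log n$. We train it and compare the loss with $T$. By Theorem \ref{forcing} (1), this decides whether $\Gamma$ has a $k$-clique in time $f'(k) n^{O(1)}$ for a computable $f'$, a contradiction.
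\end{proof}

The same forcing gives NP-hardness, and a lower bound for each individual architecture.

\begin{thm}
\label{lower bounds}
The following hold:
\begin{itemize}
\item[(1)] Let $\cA$ be a set of architectures. If a member of $\cA$ and a circuit of it with at least $r$ elements can be constructed in time $r^{O(1)}$, then deciding $\min \ell \leq T$, for a data set on a member of $\cA$ and a $T \in \Q$, is NP-hard.
\item[(2)] Assume ETH. There is a $\delta > 0$ such that for every architecture $A$ with $\gamma(A) \geq 1/\delta$, no algorithm trains all data sets on $A$ in time $O(L^{\delta \gamma(A)})$.
\end{itemize}
\end{thm}

\begin{proof}
Take an instance of subset sum with $n$ integers, and divide the integers into $m$ groups of size at most $\lceil n/m \rceil$. Let $S_e$ be the set of the subset sums of the $e$-th group, and subtract the target from every element of $S_0$. The instance is solvable if and only if $((1,\ldots,1),\vec{S})$ is feasible. We apply Example \ref{circuit} and Theorem \ref{forcing} (1) with $W = 1$. The choice $m = n$ proves (1).

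For (2), let $\delta \leq 1/2$, fix $A$, and take $m = \lfloor \gamma(A)/2 \rfloor \geq \gamma(A)/3$. Then $L \leq 2^{n/m} n^{O(1)}$. Suppose that training takes time $O(L^{\delta \gamma(A)})$. Since $\delta \gamma(A) \geq 1$, the construction of the data, the training, and the evaluation of the loss together take time
\[
L^{C \delta \gamma(A)} n^{O(1)} \leq 2^{3 C \delta n} n^{O(1)},
\]
where $C$ is independent of $A$ and $\delta$, and the polynomial factors may depend on $A$. This contradicts ETH if $\delta < \eta/(3C)$.
\end{proof}

\section{Approximate Optimisation}
\label{Approximate Optimisation}

The reductions in \S \ref{Exact Optimisation} use labels with many digits, and the deep digits hardly affect the loss. Approximation is accordingly governed by a different invariant. A {\it fully polynomial time approximation scheme} (FPTAS) for $\cA$ takes a data set on a member of $\cA$ and an $\epsilon$ with $1/\epsilon$ a positive integer, and computes a $\vec{c} \in \Q^D$ with $\ell(\vec{c}) \leq (1+\epsilon) \min \ell$ in time $(L/\epsilon)^{O(1)}$.

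\begin{thm}[classification for approximate training]
\label{approximate}
Let $\cA$ be a set of architectures.
\begin{itemize}
\item[(1)] If $\bw$ is bounded on $\cA$, then $\cA$ has an FPTAS.
\item[(2)] The converse holds if $\FPT \neq \Wone$, $\cA$ is recursively enumerable, and the matroids of its members are representable over a common finite field.
\end{itemize}
\end{thm}

The representability holds, for example, for integer architectures whose subdeterminants are uniformly bounded, by reduction modulo a prime exceeding the bound. We begin with a lower bound which does not need it.

\begin{lmm}
\label{planar}
Assume $\FPT \neq \Wone$. Let $\cA$ be recursively enumerable. If $M(G)$ is a minor of a member of $\cA$ for every simple planar graph $G$, then $\cA$ has no FPTAS.
\end{lmm}

\begin{proof}
Let $G'_k$ be obtained from $G_k$ by subdividing every edge once. The triangles generate the cycle space of $G_k$. Hence $U_{H_k}$ is the space of the differences, along the edges of $G'_k$, of $\Qp$-valued functions on its vertices.

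Take an $A \in \cA$, an independent $Z \subset A$, and vectors $\vec{a}_i \in A$ which represent $M(G'_k)$ modulo $\langle Z \rangle$. Any two representations of a graphic matroid over a field differ by a linear isomorphism of the spans and a rescaling of the vectors (the Brylawski--Lucas theorem, cf.\ \cite{Oxl11} \S 6.6). Suitable $\lambda_i$ therefore give a realisation of $H_k$ in $A$. Exhaustive search finds $A$ and a realisation in time depending computably on $k$ alone.

Given $\Gamma$, take the list system in Example \ref{clique} and its list forcing of weight $qW_0$. We have $q \leq pn^2$, and all lists lie in $\N_{<n^2}$. Hence $L$, $T$, and $1/g$ are at most $f(k) n^{O(1)}$ for a computable $f$. Run an FPTAS with $1/\epsilon = \lfloor T/g \rfloor + 1$. By Theorem \ref{forcing}, the loss of the output is less than $T + g$ if and only if $\Gamma$ has a $k$-clique. This contradicts $\FPT \neq \Wone$.
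\end{proof}

\begin{proof}[Proof of Theorem \ref{approximate}]
J.\ Geelen, B.\ Gerards, and G.\ Whittle proved in \cite{GGW07} that for any finite field and any planar graph $G$, every matroid of sufficiently large branch-width representable over that field has $M(G)$ as a minor. Thus (2) follows from Lemma \ref{planar}. We prove (1).

{\it Normalisation.} Choose samples whose inputs form a basis of the $\Zp$-module generated by all inputs. Gaussian elimination with pivots of the largest $p$-adic absolute value finds them. Let $\vec{c}_0 \in \Q^D$ fit these samples exactly. For any $\vec{c}$ and $i$, the expansion of $\vec{x}_i$ in this basis gives
\[
|(\vec{c}_0 - \vec{c}) \cdot \vec{x}_i| \leq \max_j |y_j - \vec{c} \cdot \vec{x}_j|.
\]
Hence $\vec{c}_0$ minimises the largest residual (cf.\ \cite{Mar25}). If all its residuals vanish, we output it. Otherwise we replace the labels by these residuals, and multiply them by a common power of $p$ so that $1/(pN) < \max_i |y_i| \leq 1/N$. These operations preserve approximation ratios, and now
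\[
1/(pN) < \min \ell \leq \ell(0) \leq 1.
\]
In particular, all predictions of a minimiser lie in $\Zp$.

Let $X$ be the set of the inputs, and $V = \{ (\vec{c} \cdot \vec{a})_{\vec{a} \in X} \mid \vec{c} \in \Qp^D \}$. Put $F(u) = \sum_i |y_i - u(\vec{x}_i)|$ for $u \in \Qp^X$, and let $u^* \in V \cap \Zp^X$ minimise $F$ on $V$. Let $q$ be the least power of $p$ with $q \geq 2pN^2/\epsilon$. Changing $u$ by an element of $q \Zp^X$ changes $F(u)$ by at most $N/q$.

{\it States.} By the Smith normal form, we compute a surjective homomorphism $P \colon \Z^X \to \Z^r$ whose kernel over $\Qp$ is $V$. For $S \subset X$, let $P_S$ be the submatrix of the columns indexed by $S$, and put
\[
\Lambda_S = \Z^r \cap P_S \Q^S \cap P_{X \setminus S} \Q^{X \setminus S}.
\]
The map $u \mapsto P_S (u|_S)$ sends $V$ onto $\Lambda_S \otimes \Qp$. Its kernel is the direct sum of the subspaces of $V$ supported on $S$ and on $X \setminus S$, whose dimensions are $\rk(X) - \rk(X \setminus S)$ and $\rk(X) - \rk(S)$. Therefore $\Lambda_S$ has rank $\rk(S) + \rk(X \setminus S) - \rk(X)$. Since $\Z^r/\Lambda_S$ is torsion-free, $P_S(u^*|_S)$ belongs to $\Lambda_S \otimes \Zp$.

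{\it Dynamic programming.} For matroids of bounded branch-width, a branch decomposition whose edges have order bounded by a constant $w$ is computable in polynomial time by \cite{OS06}. We root such a decomposition of $X$ so that it is a binary tree, and identify each node with the set $S$ of the leaves below it. The image of $\Lambda_S$ in $(\Z/q\Z)^r$ has at most $q^w$ elements.

Call $u \in \N_{<q}^S$ {\it admissible} if $P_{S'}(u|_{S'}) \in \Lambda_{S'} + q \Z^r$ for every node $S' \subset S$. For each node $S$ and each value of $P_S u \bmod q$, we store an admissible $u$ with the least loss on the samples with inputs in $S$, if one exists. At a leaf we test $q$ values. At any other node we test at most $q^{2w}$ combinations of the entries of its children, because both the loss and $P_S u$ are additive.

The vector $u^* \bmod q$ is admissible, and $\Lambda_X = 0$. At the root we thus obtain a $u$ with $Pu \in q\Z^r$ and $F(u) \leq F(u^*) + N/q$. Compute a $z \in \Z^X$ with $Pz = Pu/q$. Then $u - qz \in V$, and
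\[
F(u - qz) \leq F(u^*) + 2N/q \leq (1+\epsilon) F(u^*).
\]
A linear system gives the corresponding $\vec{c} \in \Q^D$. The total time is $q^{2w+1} (L + \log q)^{O(1)}$, which is polynomial in $L/\epsilon$.
\end{proof}

\section{Van der Put Neural Network}
\label{van der Put}

The neurons in \cite{Ngu25} are the functions $\alpha + (1-\alpha) 1_B$, where $B$ runs through the balls of $\Zp$ down to a given depth and $\alpha$ is about $1/100$. The formulation in \cite{Mih26} takes $\alpha = 0$ and an initial segment of the van der Put basis. With the loss of \S \ref{Architecture}, both are covered by the following:

\begin{thm}[one input]
\label{one input}
Let $\alpha \in \Q \setminus \{1\}$. A network with neurons $\alpha + (1-\alpha) 1_B$, where $B$ runs through a finite family of balls of $\Zp$ containing $\Zp$ itself, has circumference $0$. Such networks can be trained in polynomial time.
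\end{thm}

\begin{proof}
One neuron is the constant $1$. Hence the span of the neurons, which determines the linear relations among the feature vectors, is independent of $\alpha$, and we may assume $\alpha = 0$. The feature vector of $x$ is determined by the smallest ball $U(x)$ of the family containing $x$. Among finitely many inputs with distinct feature vectors, take an $x$ with $U(x)$ minimal. No other of these inputs lies in $U(x)$, so their feature vectors do not form a circuit. Proposition \ref{algorithm} applies with $k = 1$.
\end{proof}

\begin{exm}[omission of the constant neuron]
Take $\alpha = 1/100$ and $D \geq 1$ disjoint balls which do not cover $\Zp$. The feature vectors are $\alpha \vec{1}$ and $\alpha \vec{1} + (1-\alpha) \vec{e}_j$ for $j \in \N_{<D}$, where $\vec{1} = (1,\ldots,1)$ and the $\vec{e}_j$ are the unit vectors. They have rank $D$, and the sum of the last $D$ of them is a non-zero multiple of the first. They thus form a single circuit, with circumference $D+1$ and branch-width $1$. For these networks, exact training is NP-hard by Theorem \ref{lower bounds} (1), while an FPTAS exists by Theorem \ref{approximate} (1).
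\end{exm}

We turn to two inputs. A {\it box of type $(a,b) \in \N^2$} is a coset of $p^a \Zp \times p^b \Zp$ in $\Zp^2$. For a non-empty finite antichain $J \subset \N^2$ in the product order, let $A_J$ be the architecture of the smooth neural network whose supports are all boxes with types in $J$. Its neurons span the same space as the products of the $i$-th and $j$-th van der Put basis functions with $i < p^a$ and $j < p^b$ for some $(a,b) \in J$. Write
\[
J = \{(a_0,b_0),\ldots,(a_r,b_r)\}, \qquad a_0 < \cdots < a_r, \quad b_0 > \cdots > b_r,
\]
and put $\omega(J) = \min \{a_r - a_0, b_0 - b_r\}$.

\begin{thm}[two inputs]
\label{two inputs}
Let $\mathcal{J}$ be a set of non-empty finite antichains of $\N^2$, and put $\cA = \{A_J \mid J \in \mathcal{J}\}$.
\begin{itemize}
\item[(1)] If $\omega$ is bounded on $\mathcal{J}$, then data sets on members of $\cA$ can be trained in polynomial time.
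\item[(2)] If $\omega$ is unbounded on $\mathcal{J}$, $\mathcal{J}$ is recursively enumerable, and $\FPT \neq \Wone$, then $\cA$ has no FPTAS.
\end{itemize}
\end{thm}

Both assertions come from the following description of the matroid.

\begin{lmm}
\label{staircase}
Put $\omega = \omega(J)$. Then $\gamma(A_J) \leq 2(p^{\omega}+1)^{\omega}$. If $\omega \geq 1$, then $M(K_{n,n})$ is a minor of $A_J$ for $n = p^{\omega-1}$, where $K_{n,n}$ is the complete bipartite graph.
\end{lmm}

\begin{proof}
By symmetry we may assume $a_r - a_0 = \omega$, so that $r \leq \omega$. Let $\gamma_j$ be the largest size of a circuit in a family of feature vectors, allowing repetition, when only the types $(a_0,b_0),\ldots,(a_j,b_j)$ are used. We have $\gamma_0 \leq 2$.

Let $j \geq 1$. Inputs in different boxes of type $(a_0,b_j)$ activate disjoint sets of the neurons in use. A circuit therefore comes from a single box of type $(a_0,b_j)$, which contains at most $p^{\omega}$ boxes of type $(a_j,b_j)$. If we forget the coordinates of type $(a_j,b_j)$, the space of relations among the vectors of the circuit has dimension at most $p^{\omega} + 1$. This space has a basis of relations with minimal supports, each of size at most $\gamma_{j-1}$. It also contains the original relation, which has full support. Hence $\gamma_j \leq (p^{\omega}+1) \gamma_{j-1}$, and the first assertion follows.

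Suppose $\omega \geq 1$. For $s,t \in \N_{<n}$, put
\[
x_s = p^{a_0} s, \qquad x'_s = x_s + p^{a_r-1}, \qquad z_t = p^{b_r} t, \qquad z'_t = z_t + p^{b_0-1}.
\]
The $2n$ numbers $x_s, x'_s$ are divisible by $p^{a_0}$ and distinct modulo $p^{a_r}$. The $2n$ numbers $z_t, z'_t$ are divisible by $p^{b_r}$ and distinct modulo $p^{b_0}$. Let $\vec{v}_{s,t}$ and $\vec{v}\,'_{s,t}$ be the feature vectors of $(x_s,z_t)$ and $(x'_s,z'_t)$. These two points lie in the same box of type $(a_j,b_j)$ for $0 < j < r$. Hence
\[
\vec{v}_{s,t} - \vec{v}\,'_{s,t} = \vec{e}_s - \vec{e}\,'_s + \vec{f}_t - \vec{f}\,'_t,
\]
where $\vec{e}_s, \vec{e}\,'_s$ are the unit vectors of their boxes of type $(a_r,b_r)$, and $\vec{f}_t, \vec{f}\,'_t$ are those of their boxes of type $(a_0,b_0)$. These $4n$ unit vectors are distinct.

We claim that $\sum \mu_{s,t} \vec{v}_{s,t}$ lies in the span of the $\vec{v}\,'_{s,t}$ if and only if all row sums and column sums of $(\mu_{s,t})$ vanish. The condition is sufficient by the last formula. It is necessary because the primed feature vectors vanish at all the coordinates $\vec{e}_s$ and $\vec{f}_t$. These are exactly the relations among the edges of $K_{n,n}$, directed from one side to the other. Thus the $\vec{v}_{s,t}$ represent $M(K_{n,n})$ after contraction of all $\vec{v}\,'_{s,t}$.
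\end{proof}

\begin{proof}[Proof of Theorem \ref{two inputs}]
Lemma \ref{staircase} and Proposition \ref{algorithm} give (1). Every simple graph is a minor of $K_{n,n}$ for sufficiently large $n$, so Lemma \ref{staircase} and Lemma \ref{planar} give (2).
\end{proof}

\end{document}
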